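# Exact Bounds on Higher-Order Responsibility Gaps in Extensive Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When nobody is responsible for an event, somebody may still be responsible for that gap, or for a gap of higher order. Shi (2024) studied this hierarchy in finite perfect-information games, for statements that are false in at least one outcome. She proved that, with $N$ outcomes, the gap left by counterfactual and seeing-to-it responsibility together is empty from order $N-1$ on.

In the same setting, this paper finds the best possible bound for every number of outcomes and agents. It is $\lfloor (N-1)/2\rfloor$ for five or more agents ($N\ge3$), $\lfloor (N+1)/3\rfloor$ for four agents ($N\ge8$), and $\lfloor N/4\rfloor$ for three agents ($N\ge20$). The smaller values of $N$ are settled too. The paper also computes the order at which the gap closes in any given game. Finally, it shows that, under perfect recall, knowledge-based counterfactual responsibility closes all such gaps only if the game has perfect information.

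## 1 Introduction

Imagine a town in which a flood barrier can be approved in two ways. The mayor may send the proposal to the treasurer, who returns it to the mayor for signature. Alternatively, she may send it to the council, which refers it to the river authority and then takes a final vote. Once the route is chosen, whoever holds the proposal can reject it.

```
         +-- treasurer --- mayor --- built
         |       |           |
         |       w1          w2
 mayor --+
         +-- council --- authority --- council --- built
                 |           |            |
                 w3          w4           w5
```

Suppose that the barrier is not built. In outcomes $w_2$ and $w_5$, the last agent could have had it built and is therefore *counterfactually* responsible. In $w_1$, $w_3$ and $w_4$, nobody ever had that power. Nor is the rejecting agent responsible for *seeing to* the failure, since the mayor could have bypassed that agent. These three outcomes form a *responsibility gap*.

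The treasurer could have avoided this gap in $w_1$, and the authority could have done so in $w_4$. They bear second-order responsibility. Only at the third order does anybody answer for $w_3$.

How many orders can be needed? For a procedure with seven outcomes, the theorem of Shi (2024) says that six suffice. I show that three suffice. More generally, I determine the least number $N_k(d)$ of outcomes with which a finite perfect-information game of at most $k$ agents can require exactly $d$ orders.

| $N_k(d)$ | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|---|---|---|
| $k=3$ | 2 | 5 | 9 | 14 | 19 | $4d$ |
| $k=4$ | 2 | 5 | 7 | 11 | 14 | $3d-1$ |
| $k\ge5$ | 2 | 5 | 7 | 9 | 11 | $2d+1$ |

*Table 1: The least number of outcomes needed for $d$ orders.*

Section 2 reviews earlier work, and Section 3 fixes the terminology. Section 4 defines the gaps and computes the order at which they close. Section 5 proves the values in Table 1 (Theorem 3) and then considers imperfect information.

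## 2 Literature review

Counterfactual responsibility formalises the principle of alternative possibilities discussed by Frankfurt (1969). Its strategic reading for multi-step games appears in Yazdanpanah et al. (2019) and Baier, Funke, and Majumdar (2021). The form of seeing-to-it responsibility used here and the hierarchy of gaps are due to Shi (2024).

Shi proved that two-agent games have no combined gap (her Theorem 4). For any number of agents, she proved that both the counterfactual gap and the combined gap are empty from order $N-1$ on (her Theorem 5 and Corollary 1). Her proof shows that each order removes at least one outcome, and Lemma 3 below refines that count. Her appendix gives games that need $d$ orders with $2d+2$ outcomes and $2d+1$ agents. My five-agent games are shortened and relabelled versions of those.

The only later improvement that I know is Theorem 2 of Jiang and Naumov (2026). It says that if $n$ agents act once each in a fixed order, then the counterfactual gap of order $n$ is empty. Their proof moves up the path to an acceptable outcome. Corollary 1 below extends that bound to agents who act repeatedly, and Theorem 2 gives the exact order. An argument that uses counterfactual responsibility alone cannot give Table 1, because for that notion $N-1$ turns out to be attained.

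Naumov and Tao (2025) characterise the mechanisms without a first-order counterfactual gap and study that gap under imperfect information. Mohsen and Naumov (2026) consider mechanisms in which several agents are responsible for each harmful outcome. Those results concern the first order.

## 3 Extensive form games terminology

The games and the forms of responsibility are those of Shi (2024). Let $\mathcal A$ be a finite nonempty set of agents.

**Definition 1.** A *game* $G$ is a finite rooted tree with an agent attached to each non-leaf node and a set of propositional variables attached to each leaf. It is a *$k$-agent game* if at most $k$ agents occur as labels.

The leaves are the *outcomes*. Their set is $\Omega$, and $\overline X=\Omega\setminus X$. The root is $\rho$. I write $m\preceq n$, and say that $m$ is *below* $n$, if $m$ is $n$ or a descendant of $n$. The subgame rooted at $n$ is $G_n$, and its set of outcomes is $\Omega(n)$.

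**Definition 2.** For $X\subseteq\Omega$, the set of nodes $win_a(X)$ is determined by backward induction. An outcome belongs to it if it is in $X$. A node labelled $a$ belongs to it if some child does. Any other non-leaf node belongs to it if all its children do.

The set $win_a(X)$ is monotone in $X$.

**Definition 3.** Relative to $X$, a node $n$ is *black* if $\Omega(n)\subseteq X$, *white* if $\Omega(n)\subseteq\overline X$, and *mixed* otherwise. An *$X$-achievement point by $a$* is a black node whose parent is mixed and labelled $a$.

If $X\ne\Omega$, each outcome in $X$ lies below exactly one achievement point, namely its highest black ancestor. The mixed nodes are exactly the proper ancestors of the achievement points.

## 4 Syntax and semantics

Formulae are built from propositional variables with $\neg$, $\wedge$ and the modalities $\mathsf C_a$ (counterfactual responsibility) and $\mathsf S_a$ (responsibility for seeing to it). Each formula $\varphi$ has a truth set $[\![\varphi]\!]\subseteq\Omega$. The modalities act on truth sets as follows.

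**Definition 4.** For $X\subseteq\Omega$:

1. $\mathsf C_aX$ consists of the outcomes $w\in X$ such that some node $n\succeq w$ is in $win_a(\overline X)$;
2. $\mathsf S_aX$ consists of the outcomes $w$ below an $X$-achievement point by $a$ such that every node $n\succeq w$ is in $win_a(X)$.

The *counterfactual gap* and the *combined gap* are
$$\mathsf G^{\sf c}(X)=X\setminus\bigcup_a\mathsf C_aX,\qquad \mathsf G^{\sf c,s}(X)=\mathsf G^{\sf c}(X)\setminus\bigcup_a\mathsf S_aX .$$
A subscript $i$ denotes the $i$-fold iterate. Thus $\mathsf G^{\sf c,s}_i([\![\varphi]\!])$ is the truth set of Shi's formula $\mathsf G^{\sf c,s}_i(\varphi)$. By Definition 4,
$$w\notin \mathsf G^{\sf c}(X)\iff n\in win_a(\overline X)\text{ for some agent }a\text{ and some }n\succeq w. \tag{1}$$
In particular, $\mathsf G^{\sf c}$ is monotone.

Call $\varphi$ *nontrivial* if $[\![\varphi]\!]\ne\Omega$. Any set of outcomes is the truth set of a variable under a suitable labelling, so I work with an arbitrary set $X\subsetneq\Omega$. Its *closing order* $d(G,X)$ is the least $i$ with $\mathsf G^{\sf c,s}_i(X)=\varnothing$. Define $d^{\sf c}(G,X)$ in the same way from $\mathsf G^{\sf c}$. Both are finite by Shi's bound.

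An agent who labels no node is never responsible, so such agents can be added or removed freely. A node with a single child belongs to the same sets $win_a$ as that child and is never the parent of an achievement point. Contracting it changes neither $\mathsf C_a$ nor $\mathsf S_a$. I therefore assume that **every non-leaf node has at least two children**.

### 4.1 Higher-order responsibility

Fix $G$ and $X\subsetneq\Omega$, and put $X_i=\mathsf G^{\sf c,s}_i(X)$. The colour of a node *at stage $i$* is its colour relative to $X_i$. Since these sets decrease, white nodes stay white and non-black nodes stay non-black.

**Lemma 1.** *Every $X_{i+1}$-achievement point is an $X_i$-achievement point. Hence a node that is mixed at some stage is mixed at all earlier stages.*

*Proof.* Let $z$ be an $X_i$-achievement point. The nodes below $z$ belong to every $win_a(X_i)$ and to no $win_a(\overline{X_i})$. Thus each of $\mathsf C_aX_i$ and $\mathsf S_aX_i$ contains all of $\Omega(z)$ or none of it. (For $\mathsf S_a$, this is also observed in Shi's appendix.)

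So $X_{i+1}$ is the union of the sets $\Omega(z)$ over some of the $X_i$-achievement points $z$. At stage $i+1$, each of these points is still black and has a non-black parent. They are therefore $X_{i+1}$-achievement points. There are no others, because these already cover $X_{i+1}$. ∎

It follows that nobody ever sees to a combined gap.

**Theorem 1.** *For each agent $a$ and each $i\ge1$, $\mathsf S_aX_i=\varnothing$. Consequently, $X_{i+1}=\mathsf G^{\sf c}_i(X_1)$ for all $i\ge0$.*

*Proof.* Suppose $w\in\mathsf S_aX_i$. By Lemma 1, the $X_i$-achievement point above $w$ is an $X_0$-achievement point by $a$. Also, $win_a(X_i)\subseteq win_a(X_0)$. Hence $w\in\mathsf S_aX_0$, which contradicts $w\in X_i\subseteq X_1$. ∎

### 4.2 Computing the closing order

Assign values $r(n)$ and $v_g(n)$, for $g\in\mathcal A$, to each node $n$. At an outcome, all values are $\infty$ if the outcome is in $X$ and $0$ otherwise. At a node $n$ labelled $a$, with $m$ ranging over its children, put
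$$\begin{aligned}
v_a(n)&=\min_m v_a(m),\\
r(n)&=\min\{\max_m r(m),\ v_a(n)+1\},\\
v_b(n)&=\min\{\max_m v_b(m),\ r(n)\}\quad\text{for }b\ne a .
\end{aligned}\tag{2}$$

**Theorem 2.** *For any game $G$ and any $X\subsetneq\Omega$, $d^{\sf c}(G,X)=r(\rho)$. Both $d^{\sf c}(G,X)$ and $d(G,X)$ can be computed in $O(|\mathcal A|\cdot|G|)$ steps, where $|G|$ is the number of nodes.*

The proof is in Appendix A.

A *turn* on a path is a maximal run of consecutive non-leaf nodes with the same label. Let $\tau(w)$ be the number of turns on the path from the root to $w$.

**Corollary 1.** *For $X\subsetneq\Omega$, $d^{\sf c}(G,X)\le\min_{w\notin X}\tau(w)$. Equality holds if exactly one outcome is outside $X$.*

*Proof.* By monotonicity of $\mathsf G^{\sf c}$, it suffices to treat $X=\Omega\setminus\{w\}$. All values off the path to $w$ are then $\infty$. Let $n$ be a node of the path labelled $a$, and let $m$ be the next node. By (2), $v_a(n)=v_a(m)$ and $r(n)=v_b(n)=v_a(m)+1$ for $b\neq a$. Hence $r(n)=r(m)$ if $m$ is also labelled $a$, and $r(n)=r(m)+1$ otherwise. So $r(\rho)=\tau(w)$. ∎

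Consider a path of $N-1$ decisions by two alternating agents, each of whom can end the game in $X$ or continue. If only the outcome at the end of the path is outside $X$, then $d^{\sf c}=N-1$. So Shi's bound for the counterfactual gap cannot be lowered as a function of $N$. The next section shows that her bound for the combined gap can.

## 5 Responsibility gap

Write $d=d(G,X)$ and $N=|\Omega|$. A *tip* at stage $i$ is a mixed node with no mixed child, and $t_i$ is the number of tips at stage $i$. Each tip uses up an outcome at each stage. The main work is to show that a gap with few tips closes quickly.

### 5.1 In games with any number of agents

**Lemma 2.** *A node $n$ is white at stage $i+1$ if either*

1. *some child of $n$ is white at stage $i$, or*
2. *$n$ is not black at stage $i$, and all $X_i$-achievement points below $n$ are by the same agent.*

*Proof.* By (1), it suffices to find an agent $a$ with $n\in win_a(\overline{X_i})$. In case 1, take the label of $n$.

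In case 2, let $a$ be the agent in question. Each mixed node has a non-black child. A mixed node below $n$ that is not labelled $a$ has no black child. By backward induction, all non-black nodes below $n$ are in $win_a(\overline{X_i})$. ∎

**Lemma 3.** $N\ge t_0+\sum_{i=0}^{d-1}t_i$, *and $t_i\ge1$ for $i<d$.*

*Proof.* Distinct tips of one stage have disjoint sets of outcomes, and each tip has a white child and a black child. Hence $|\overline{X_0}|\ge t_0$. By Lemma 2(1), each tip is white at the next stage, so $|X_i\setminus X_{i+1}|\ge t_i$. Add these inequalities. Finally, the root is mixed at each stage $i<d$. ∎

For a node $n$ that is mixed at stage 0, define
$$\begin{aligned}
W(n)&=\{g\in\mathcal A : n\in win_g(X_0)\},\\
L(n)&=\{g\in\mathcal A:\text{there is an }X_1\text{-achievement point by }g\text{ below }n\}.
\end{aligned}$$
Note that $W$ refers to stage 0 and $L$ to stage 1. Call $n$ a *leg* if exactly one tip of stage 0 is below it.

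**Lemma 4.** *Let $n$ be mixed at stage 0.*

1. *If $L(n)=\varnothing$, then $n$ is white at stage 1. If $|L(n)|\le1$, then $n$ is white at stage 2.*
2. *If $n$ is a leg and $g\in L(n)$, then $g\in W(n)$, but $g\notin W(m)$ for some proper ancestor $m$ of $n$.*

*Proof.* Item 1 follows from the definition of $L$ and Lemma 2(2).

For item 2, take an $X_1$-achievement point $z$ by $g$ below $n$. By Lemma 1, it is an $X_0$-achievement point, so its parent is in $win_g(X_0)$.

Consider a node strictly above this parent and below $n$. It is mixed at stage 1, so by Lemma 2(1) it has no white child at stage 0. Since $n$ is a leg, its only mixed child at stage 0 is the one leading to $z$. Its other children are thus black at stage 0. By induction up the path, all nodes from $z$ to $n$ are in $win_g(X_0)$. In particular, $g\in W(n)$.

If all proper ancestors of $n$ were in $win_g(X_0)$ too, then $\Omega(z)\subseteq\mathsf S_gX_0$. This contradicts $\Omega(z)\subseteq X_1$. ∎

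**Lemma 5.** *If $t_0=1$, then $d=1$.*

*Proof.* The root is a leg with no proper ancestor. By Lemma 4(2), $L(\rho)=\varnothing$. Hence the root is white at stage 1. ∎

### 5.2 In games with at most four agents

In Lemmas 6–10, $a$ denotes the label of the root.

**Lemma 6.** *If $d\ge3$, then every child of the root is mixed at stages $0,\dots,d-2$, and some child is mixed at stage $d-1$.*

*Proof.* No child is black at a stage $i\ge1$, for its outcomes would then be in $\mathsf S_aX_i$, contrary to Theorem 1. The root is not white at stage $d-1$. Hence some child is not white at stage $d-1$ and, by Lemma 2(1), no child is white at stage $d-2$. Lemma 1 covers the earlier stages. ∎

**Lemma 7.** *Let $t_0=2$. Then $d\le3$ in a four-agent game, and $d\le2$ in a three-agent game.*

*Proof.* Suppose $d\ge3$. By Lemma 6, the root has exactly two children $p$ and $q$. Both are legs, and both are mixed at stage 1. By Lemma 4,
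$$\varnothing\ne L(p)\subseteq W(p)\setminus W(\rho),\qquad \varnothing\ne L(q)\subseteq W(q)\setminus W(\rho).$$
The set $W(\rho)$ includes $W(p)\cap W(q)$, and it contains $a$ whenever $W(p)$ or $W(q)$ does. So $\{a\}$, $L(p)$ and $L(q)$ are pairwise disjoint.

With four agents, one of $L(p)$ and $L(q)$ is a singleton. That child is white at stage 2 by Lemma 4(1), and the root is white at stage 3 by Lemma 2(1). With three agents, both sets are singletons. Then both children are white at stage 2, contrary to $d\ge3$. ∎

### 5.3 In games with three agents

Throughout this subsection, the agents are $a$, $b$ and $c$.

**Lemma 8.** *Suppose all children of the root are mixed at stage 0. Let $p$ be one of them, and suppose $\{b,c\}\subseteq W(q)$ for every other child $q$. Then $d\le d(G_p,X\cap\Omega(p))+1$.*

*Proof.* Let $Z_i$ be the combined gap of order $i$ of $X\cap\Omega(p)$, computed in $G_p$. By Lemma 2(1), it suffices to prove that $X_i\cap\Omega(p)\subseteq Z_i$ for all $i\ge1$.

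The hypothesis gives $W(p)\subseteq W(\rho)$. So an agent who is responsible for $Z_0$ in $G_p$, in either form, is responsible for $X_0$ in $G$ at the same outcome. This proves the case $i=1$.

Assume the inclusion for some $i\ge1$, and take $w\in\Omega(p)\setminus Z_{i+1}$. By Theorem 1 and (1), applied to $G_p$, some node between $w$ and $p$ is in $win_g(\Omega(p)\setminus Z_i)$ for some agent $g$. That node is in $win_g(\overline{X_i})$ by the induction hypothesis. Hence $w\notin X_{i+1}$. ∎

**Lemma 9.**

1. *If $t_0\le3$, then $d\le t_0$.*
2. *If $t_0=4$ and $d\ge5$, then the root has exactly two children, and each has two tips of stage 0 below it.*

*Proof.* The case $t_0=0$ is trivial, and Lemmas 5 and 7 cover $t_0\in\{1,2\}$. Let $t_0\in\{3,4\}$ and $d>t_0$. By Lemma 6, every child of the root is mixed at stage 2.

Suppose that there is a child $p$ such that every other child $q$ is a leg. Lemma 4(1) gives $|L(q)|\ge2$. Lemma 4(2) gives $a\notin L(q)$, since $a\in W(q)$ implies $a\in W(\rho)$. Hence $\{b,c\}=L(q)\subseteq W(q)$. By Lemma 8, the closing order in $G_p$ is at least $d-1\ge t_0$, although $G_p$ has at most $t_0-1$ tips.

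If $t_0=3$, such a child $p$ must exist, and this contradicts the cases already proved. So item 1 holds. If $t_0=4$, item 1 shows that no such $p$ exists. Two children are then not legs, and they account for all four tips. ∎

One more lemma is needed to get the additive constant right.

**Lemma 10.** *Let $t_0=4$. If $d\ge5$, then $t_{d-2}\ge3$. If $d\ge6$, then also $t_{d-3}\ge4$.*

*Proof.* Let $d\ge5$. By Lemmas 6 and 9, it suffices to prove the following claim and apply it with $j=d-1$ and, if $d\ge6$, with $j=d-2$.

*Claim.* If a child $p$ of the root is mixed at a stage $j\ge4$, then at least two tips of stage $j-1$ are below $p$.

If $\{b,c\}\subseteq W(p)$, then Lemmas 8 and 7, applied to the other child, give $d\le3$. So by symmetry assume that $c\notin W(p)$.

Let $x$ be the lowest common ancestor of the two tips of stage 0 below $p$. It has exactly two mixed children at stage 0, say $y_1$ and $y_2$, and both are legs. Call the nodes $m$ with $x\prec m\preceq p$ the *stem*; it may be empty. Each stem node has exactly one mixed child at stage 0.

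*Step 1.* Suppose $x\preceq m\preceq p$ and $m$ is mixed at stage 1. The stem nodes strictly above $m$ are then mixed at stage 1. By Lemma 2(1), they have no white child at stage 0, so their children off the path to $m$ are black at stage 0. Thus $W(m)\subseteq W(m')$ whenever $m\preceq m'\preceq p$. Since $c\notin W(p)$ and the root is labelled $a$,
$$c\notin W(m),\qquad\text{and}\qquad a\in W(m)\ \Longrightarrow\ a\in W(m')\text{ for all }m'\succeq m. \tag{3}$$

*Step 2: for $i\ge1$, every $X_i$-achievement point with its parent on the stem is by $b$.* Let $z$ be such a point and $m$ its parent. By Lemma 1, $z$ is an achievement point at stages 0 and 1. So $m$ is mixed at stage 1, and its label is in $W(m)$. By (3), the label is not $c$. If it were $a$, then (3) would give $\Omega(z)\subseteq\mathsf S_aX_0$, contrary to $\Omega(z)\subseteq X_1$.

*Step 3: both $y_1$ and $y_2$ are mixed at stage 2.* Otherwise, $x$ is white at stage 3 by Lemma 2(1). All $X_3$-achievement points below $p$ then have their parents on the stem. By Step 2 and Lemma 2(2), $p$ is white at stage 4, a contradiction.

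It follows that $x$ is mixed at stage 1. So (3) holds for $m=x$, and the children of $x$ other than $y_1,y_2$ are black at stage 0. Moreover, by Lemma 4, $|L(y_s)|\ge2$ and $L(y_s)\subseteq W(y_s)$ for $s=1,2$. By Lemma 4(2) and (3),
$$a\in L(y_1)\cup L(y_2)\ \Longrightarrow\ a\notin W(x). \tag{4}$$

*Step 4: $x$ is labelled $b$.* Suppose $x$ is labelled $a$. Then $a\in L(y_s)$ would imply $a\in W(x)$, contrary to (4). So $L(y_1)=L(y_2)=\{b,c\}$. This gives $c\in W(x)$, contrary to (3).

Suppose $x$ is labelled $c$. Then $c\in L(y_s)$ would imply $c\in W(x)$, contrary to (3). So $L(y_1)=L(y_2)=\{a,b\}$. This gives $a\in W(x)$, contrary to (4).

*Step 5.* Suppose that $y_1$ or $y_2$ is white at stage $j-1$. By Step 4, $x\in win_b(\overline{X_{j-1}})$. Consider a stem node that is not labelled $b$. At stage $j-1$, its children off the path to $x$ are neither mixed (Lemma 1) nor black (Step 2), so they are white. By induction up the stem, $p\in win_b(\overline{X_{j-1}})$. Then $p$ is white at stage $j$ by (1), a contradiction.

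Hence $y_1$ and $y_2$ are both mixed at stage $j-1$, and each has a tip below it. ∎

### 5.4 Length of the hierarchy of gaps

**Theorem 3.** *Let $k\ge3$ and $d\ge1$. The least number of outcomes of a $k$-agent game in which some nontrivial formula has closing order $d$ is the number $N_k(d)$ in Table 1.*

*Proof.* Appendix B gives games with exactly $N_k(d)$ outcomes. For the lower bound, let $X\subsetneq\Omega$ have closing order $d$. For each $i<d$, the set $X_i$ has closing order $d-i$ and has $t_i$ tips. The preceding lemmas can be applied to it in place of $X$.

*Any number of agents.* If $d=1$, Lemma 3 gives $N\ge2$. If $d\ge2$, Lemma 5 gives $t_i\ge2$ for $i\le d-2$. By Lemma 3,
$$N\ge 2+2(d-1)+1=2d+1 .$$

*Four agents and $d\ge4$.* In addition, Lemma 7 gives $t_i\ge3$ for $i\le d-4$. Hence
$$N\ge3+3(d-3)+2+2+1=3d-1 .$$

*Three agents and $d\ge3$.* Lemma 9(1) gives $t_i\ge\min\{d-i,4\}$. For $d=3$, this yields $N\ge3+3+2+1=9$. For $d\ge4$, it yields $t_0\ge4$ and
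$$N\ge 2t_0+4(d-4)+3+2+1=4d-2+2(t_0-4).$$
This settles $d=4$, as well as every case with $t_0\ge5$. If $t_0=4$, Lemma 10 raises the bound by one for $d=5$ and by two for $d\ge6$. The resulting bounds are $19$ and $4d$. ∎

Each row of Table 1 is increasing, so the theorem gives the optimal form of Shi's bound on the combined gap.

**Corollary 2.** *Let $k\ge3$ and $i\ge0$. The set $[\![\mathsf G^{\sf c,s}_i(\varphi)]\!]$ is empty for every nontrivial $\varphi$ in every $k$-agent game with at most $N$ outcomes if and only if $N<N_k(i+1)$. The least such $i$ is*
$$\begin{cases}\lfloor N/4\rfloor,& k=3,\ N\ge20;\\ \lfloor (N+1)/3\rfloor,& k=4,\ N\ge8;\\ \lfloor (N-1)/2\rfloor,& k\ge5,\ N\ge3.\end{cases}$$

For $k\le2$ and $N\ge2$, the least such $i$ is 1 by Theorem 4 of Shi (2024).

### 5.5 In games with imperfect information

Shi (2024) asks how her gap results extend to imperfect information. I answer this for the counterfactual hierarchy in games with perfect recall.

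Partition the nodes of each agent into *information sets*. The nodes of one information set share a set of at least two actions, which index their children. A *uniform strategy* of an agent picks one action at each of her information sets. *Perfect recall* means that the paths to any two nodes of an information set of $a$ carry the same sequence of $a$'s information sets and actions. In particular, distinct nodes of an information set are incomparable.

In the spirit of Yazdanpanah et al. (2019) and Baier et al. (2021), a responsible agent must know how to prevent the event. Say that $a$ is responsible for $X$ at $w\in X$ if the path to $w$ meets an information set $J$ of $a$ such that one uniform strategy of $a$ guarantees $\overline X$ from every node of $J$. Define the counterfactual gaps from this notion as before.

When all information sets are singletons, this notion is $\mathsf C_a$. Indeed, if the path to $w\in X$ meets $win_a(\overline X)$, then its lowest node in that set is labelled $a$.

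**Theorem 4.** *In a finite game with perfect recall, every $X\subsetneq\Omega$ has an empty counterfactual gap of some order if and only if all information sets are singletons.*

*Proof.* The "if" part is Shi's Theorem 5. Conversely, let $n\ne n'$ belong to one information set of an agent $a$. Choose a child $m$ of $n$ and put $X=\Omega\setminus\Omega(m)$. This set is nonempty and proper. I show that nobody is responsible for it at any outcome, so that its gap of every order is $X$.

Suppose that $b$ is responsible at $w\in X$ through an information set $J$, and let $x\in J$ be on the path to $w$. Every node of $J$ has an outcome of $\Omega(m)$ below it and so is comparable with $m$. Since $w\notin\Omega(m)$, it follows that $n\preceq x$. Every node of $J$ is then comparable with $x$, so $J=\{x\}$. In particular, $x\ne n$.

Each node on the path from $x$ to $n$ has a child that leads away from $m$. As $b$ can guarantee $\Omega(m)$ from $x$, all these nodes are labelled $b$. Hence $b=a$. By perfect recall, the path to $n'$ also passes through $x$ and then repeats the actions that lead from $x$ to $n$. So $n'\preceq n$, a contradiction. ∎

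## 6 Conclusion

In finite perfect-information games, seeing-to-it responsibility contributes to the combined hierarchy only at the first order. Even so, it reduces the worst-case number of orders from $N-1$ to about $N/2$, and to about $N/3$ or $N/4$ with four or three agents. Table 1 gives the exact values. Theorem 4 concerns counterfactual responsibility only; I have not treated seeing-to-it responsibility under imperfect information.

As for the town of the introduction, its procedure is as small as any that needs three orders. With one agent fewer, it would take nine outcomes.

## References

Baier, C.; Funke, F.; and Majumdar, R. 2021. A game-theoretic account of responsibility allocation. In *Proceedings of IJCAI-21*. arXiv:2105.09129.

Frankfurt, H. G. 1969. Alternate possibilities and moral responsibility. *The Journal of Philosophy* 66(23): 829–839.

Jiang, J.; and Naumov, P. 2026. Higher-order responsibility. *Proceedings of the AAAI Conference on Artificial Intelligence* 40(42): 35545–35552. arXiv:2506.01003.

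Mohsen, S.; and Naumov, P. 2026. Peer oversight in collective decision making. arXiv:2608.28754.

Naumov, P.; and Tao, J. 2025. Responsibility gap in collective decision making. In *Proceedings of IJCAI-25*. arXiv:2505.06312.

Shi, Q. 2024. Responsibility in extensive form games. *Proceedings of the AAAI Conference on Artificial Intelligence* 38(18). arXiv:2312.07637.

Yazdanpanah, V.; Dastani, M.; Jamroga, W.; Alechina, N.; and Logan, B. 2019. Strategic responsibility under imperfect information. In *Proceedings of AAMAS 2019*.

# Technical Appendix

## A Proof of Theorem 2

Let $Z^n_i$ be the counterfactual gap of order $i$ of $X\cap\Omega(n)$, computed in $G_n$. For this proof, define
$$r(n)=\min\{i: Z_i^n=\varnothing\},\qquad v_g(n)=\min\{i: n\in win_g(\Omega(n)\setminus Z^n_i)\},$$
where $\min\varnothing=\infty$. Each of the two conditions, once true, stays true for larger $i$. These numbers have the prescribed values at outcomes, so it remains to verify (2). By Definition 2 and (1),
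$$v_g(n)\le r(n)\le v_g(n)+1. \tag{5}$$

Let $n$ be labelled $a$, and let $m$ range over its children. Put
$$u_a=\min_m v_a(m),\quad u_b=\max_m v_b(m)\ \ (b\ne a),\quad u=\min_g u_g,\quad M=\max_m r(m).$$

Suppose $Z^n_i=\bigcup_m Z^m_i$, as is the case for $i=0$. Then $n\in win_g(\Omega(n)\setminus Z_i^n)$ if and only if $i\ge u_g$. If $i<u$, node $n$ is in none of these sets, and by (1) the equality holds for $i+1$ too. So the equality holds for all $i\le u$. If $u$ is finite, (1) also gives $Z^n_{u+1}=\varnothing$. Therefore,
$$r(n)=\min\{M,u+1\},\qquad v_g(n)=\min\{u_g,u+1\}.$$
By (5) at the children, $u_a\le M$ and $u_b\le M\le u_b+1$ for $b\ne a$. Hence
$$v_a(n)=u_a,\qquad r(n)=\min\{M,u_a+1\},\qquad v_b(n)=\min\{u_b,r(n)\},$$
which is (2).

Evaluating (2) throughout the tree takes $O(|\mathcal A|\cdot|G|)$ steps. Theorem 3 of Shi (2024) computes any truth set $[\![\varphi]\!]$ in $O(|\varphi|\cdot|G|)$ steps, so $X_1$ can also be found in $O(|\mathcal A|\cdot|G|)$ steps. By Theorem 1, $d(G,X)=1+d^{\sf c}(G,X_1)$ whenever $X\ne\varnothing$. ∎

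## B Games that attain the bounds

Write $\bullet$ for an outcome in $X$ and $\circ$ for an outcome outside $X$. Write $g(P,Q)$ for the game in which agent $g$ chooses between games $P$ and $Q$. The agents $a,b,c,e,f$ are distinct.

The *type* of a game is the pair $(r,F)$, where $r=r(\rho)$ and $F=\{g: v_g(\rho)=r-1\}$. By (5), $v_g(\rho)=r$ for $g\notin F$. The game $\circ$ has type $(0,\varnothing)$. If $P$ has type $(r,F)$ and $g\notin F$, then (2) gives two rules:

- **(R1)** $g(\bullet,P)$ has type $(r+1,\{g\})$.
- **(R2)** If $Q$ has type $(r+1,F')$, then $g(P,Q)$ has type $(r+1,F'\cup\{g\})$.

Let $W(P)$ be the set of agents who can guarantee $X$ from the root of $P$. Then $W(\circ)=\varnothing$, $W(\bullet)=\mathcal A$, and
$$W(g(P,Q))=\big(W(P)\cap W(Q)\big)\cup\big(\{g\}\cap(W(P)\cup W(Q))\big). \tag{6}$$

For a word $g_1\dots g_\ell$ with adjacent letters distinct, put
$$[g_1\dots g_\ell]=g_1(\bullet,g_2(\bullet,\dots g_\ell(\bullet,\circ)\dots)).$$
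This game has $\ell+1$ outcomes and type $(\ell,\{g_1\})$, and its set $W$ consists of the letters of the word. Let $[gh]_\ell$ denote this game for the alternating word $ghg\dots$ of length $\ell$.

Rules (R1), (R2) and (6) give the following data, where $j\ge3$.

| Game | Type | $W$ | Outcomes |
|---|---|---|---|
| $P_2=b([a],[ca])$ | $(2,\{b,c\})$ | $\{a\}$ | 5 |
| $P_3=b(\bullet,a([b],[cb]))$ | $(3,\{b\})$ | $\{b\}$ | 6 |
| $P_4=c(\bullet,a([ca],[bcb]))$ | $(4,\{c\})$ | $\{a,c\}$ | 8 |
| $Q_j=b([ab]_{j-1},[cb]_j)$ | $(j,\{b,c\})$ | $\{b\}$ | $2j+1$ |
| $R_j=c([ac]_{j-1},[bc]_j)$ | $(j,\{b,c\})$ | $\{c\}$ | $2j+1$ |
| $T_j=b(\bullet,a([cb]_{j-2},[eb]_{j-1}))$ | $(j,\{b\})$ | $\{b\}$ | $2j$ |

The game $[a]$ has two outcomes and closing order 1. The remaining entries of Table 1 are attained by the games below. A $k$-agent game also counts for every larger $k$.

| Agents | Order $d$ | Game | Outcomes |
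|---|---|---|---|
| 3 | 2 | $a([b],[ca])$ | 5 |
| 3 | 3 | $a(P_2,[bcb])$ | 9 |
| 3 | 4 | $a(P_3,P_4)$ | 14 |
| 3 | 5 | $a(P_4,Q_5)$ | 19 |
| 3 | $\ge6$ | $a(Q_{d-1},R_d)$ | $4d$ |
| 4 | 3 | $a([ba],[cec])$ | 7 |
| 4 | $\ge4$ | $a(T_{d-1},[ce]_d)$ | $3d-1$ |
| 5 | $\ge4$ | $a([bc]_{d-1},[ef]_d)$ | $2d+1$ |

Each of these games has the form $a(P,Q)$, where $P$ has type $(d-1,F)$ with $a\notin F$, and $Q$ has type $(d,F')$. By (R2) and Theorem 2, $d^{\sf c}(G,X)=d$.

It remains to check that seeing-to-it responsibility removes no further outcome. In every row, $W(P)\cap W(Q)=\varnothing$. By (6), $\mathsf S_gX=\varnothing$ for each $g\ne a$.

An outcome of $\mathsf S_aX$ must lie in one of the two components whose set $W$ contains $a$. The only such components in the table are $[ca]$, $[ba]$, $P_2$ and $P_4$. In these, every achievement point by $a$ is the black leaf of a subgame $a(\bullet,\circ)$, so it belongs to $\mathsf C_aX$.

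Thus $X_1=\mathsf G^{\sf c}(X)$. By Theorem 1, $X_i=\mathsf G^{\sf c}_i(X)$ for all $i$, and the closing order is $d$. ∎
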